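# The corridor theorem without independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $Q(x,\alpha)$, $\alpha\in\Lambda$, be a class of functions with values in $[0,1]$. For a sample $x^n=(x_1,\dots,x_n)$, let $V(x^n,\varepsilon)$ be the volume of the union of the cubes of edge $\varepsilon$ centred at the vectors $(Q(x_1,\alpha),\dots,Q(x_n,\alpha))$.

The paper [1] treats i.i.d. samples for which $n^{-1}E\ln V\to\ln\varepsilon+\eta$ with $\eta>0$. It finds a corridor of mean thickness at least $\varepsilon(e^\eta-1)$ whose two boundaries the class can approach, in any prescribed order, on almost every sample.

We obtain the same thickness for every finite sample, with no probabilistic assumption on it. Let $x_1,\dots,x_n$ be arbitrary points, and let $n^{-1}\ln V(x^n,\varepsilon)=\ln\varepsilon+\eta$. Then there are numbers $\psi_0(t)\le\psi_1(t)$, $1\le t\le n$, with two properties.

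1. $\dfrac1n\sum_t(\psi_1(t)-\psi_0(t))\ge\varepsilon(e^\eta-1)$.

2. Let $0<\delta\le1$ and $l\le n$, and draw indices $t_1,\dots,t_l$ independently and uniformly. One can delete from them a fraction which is on average at most
$$A(1+\varepsilon)\,\delta^{-2}(l/n)^{1/7},$$
where $A$ is an absolute constant, so that for every binary sequence $(\omega_i)$ some $\alpha\in\Lambda$ satisfies
$$|Q(x_{t_i},\alpha)-\psi_{\omega_i}(t_i)|<\delta\quad\text{for all remaining } i.$$

Thus one corridor serves all accuracies and all subsample sizes up to a small fixed fraction of the sample. The thickness cannot be increased, and neither the subsampling nor the deletions can be omitted. We do not claim that the exponent $1/7$ is optimal.

For a standard Borel sample space and a suitably measurable class, we deduce the same statement for every stationary sequence. Here the corridor is jointly stationary with the sample and may need additional randomness. Under the same regularity assumptions we recover the theorem of [1], and show that it holds unchanged for every nonconstant real ergodic Gaussian sequence.

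## Introduction

Let $X$ and $\Lambda$ be nonempty sets, and let $0\le Q(x,\alpha)\le1$. Write $[n]=\{1,\dots,n\}$. For a sample $x^n$ and $\varepsilon>0$ put
$$Z=\{(Q(x_t,\alpha))_{t\in[n]}:\alpha\in\Lambda\},\qquad Y=Z+(-\varepsilon/2,\varepsilon/2)^n.$$
The volume $V=V(x^n,\varepsilon)$ of $Y$ lies between $\varepsilon^n$ and $(1+\varepsilon)^n$.

For i.i.d. samples, Vapnik and Chervonenkis [2] proved that means converge uniformly to expectations exactly when $C(\varepsilon)=\lim n^{-1}E\ln V$ equals $\ln\varepsilon$ for all $\varepsilon$. Theorem 7 of [1] gives the corridor in the opposite case. That statement also appears in [3], as the theorem on potential nonfalsifiability. Talagrand [4] gave a related description of the failure of uniform convergence. All these results assume independence.

Without independence, "almost every sample" has to be replaced by "a typical subsample". We use the following definitions.

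A *system of levels* $S=(S_1,\dots,S_n)$ consists of nonempty finite subsets of $[0,1]$. Its *thickness* is $n^{-1}\sum_t(\max S_t-\min S_t)$. A *corridor* $\psi$ is a system $S_t=\{\psi_0(t),\psi_1(t)\}$ with $\psi_0(t)\le\psi_1(t)$.

A sequence of indices $t_1,\dots,t_l$, with repetitions allowed, is *$\delta$-shattered* if for every choice of $v_i\in S_{t_i}$ there is an $\alpha$ with $|Q(x_{t_i},\alpha)-v_i|<\delta$ for all $i$. The *defect* of a sequence is the least number of terms whose deletion leaves a $\delta$-shattered sequence. For independent uniform indices in $[n]$ we set
$$D_{l,n}(S,\delta)=\frac1l\,E\,[\text{defect of }(t_1,\dots,t_l)].$$

There is a large literature deducing shattering from entropy for a fixed sample. It includes the theorems of Karpovsky–Milman [5] and Pajor [6] for finite alphabets, of Mendelson–Vershynin [7] and Rudelson–Vershynin [8] for real values, and of Vershynin [9] for volumes of convex bodies. The recent papers [10, 11] reach the optimal scale. For dynamical systems, see Kerr–Li [12].

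These theorems produce *some* shattered set of coordinates. For general real-valued classes, the shattering they give is one-sided: the function passes above one level or below another. We need a *typical* set of coordinates, approximation of the levels at every accuracy, and the exact thickness $\varepsilon(e^\eta-1)$.

As in [1], we restrict the class by fixing values at random points while controlling the loss of volume. We estimate the effect of such restrictions by the pinning lemma of Montanari [13] and Raghavendra–Tan [14]; see [15, 16] for versions with many coordinates. Each restriction gives a corridor that is slightly too thin. We arrange these corridors in an increasing sequence and stop when the required thickness is reached. This removes the loss and keeps the estimate uniform.

## Nearly independent coordinates

The defect is defined for any property of index sequences that holds for the empty sequence and passes to subsequences.

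**Assertion 1.** *For such a property, let $d_l$ be the expected defect of $l$ i.i.d. indices.*

*(a) The ratio $d_l/l$ is nondecreasing in $l$.*

*(b) If $\nu$ is a bounded random length with $E\nu\ge2l$, then $Ed_\nu\ge d_l$.*

*(c) The defect of a sequence is at least the sum of the defects of any disjoint subsequences.*

*Proof.* Let $l\le l'$. Fix an optimal deletion for $l'$ indices and restrict it to $l$ randomly chosen positions. This gives $d_l\le(l/l')d_{l'}$, which is (a). Restricting an optimal deletion also gives (c). Finally,
$$Ed_\nu\ge(d_l/l)\,E[\nu;\ \nu\ge l]\ge(d_l/l)(2l-l)=d_l.\qquad\blacksquare$$

The *total correlation* of random variables $\xi_1,\dots,\xi_N$ with finitely many values is
$$R=\sum_iH(\xi_i)-H(\xi_1,\dots,\xi_N),$$
where $H$ is Shannon entropy with natural logarithms.

**Lemma 1.** *Let each $\xi_i$ take at most $r$ values, where $r\ge2$, and let $0<\beta\le1/r$. Call a value of $\xi_i$ heavy if its probability is at least $\beta$. Call $W\subseteq[N]$ full if every combination of heavy values of $\xi_i$, $i\in W$, has positive probability.*

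*Let $I$ contain each element of $[N]$ independently with probability $\beta/2$. Then the expected number of deletions needed to make $I$ full is at most $R$.*

*Proof.* Each $\xi_i$ has a heavy value, so subsets of full sets are full. Let $P_\beta$ be the law of a random set containing each element independently with probability $\beta$. Let $\Pi$ be the product of the laws of the $\xi_i$.

The first step is a weighted form of the induction in [5, 6]. For a set $K$ of value vectors, let $\mathcal W(K)$ consist of those $W$ for which the projection of $K$ on $W$ contains all heavy combinations. In particular, $\mathcal W(\emptyset)$ is empty. We claim that
$$P_\beta(\mathcal W(K))\ge\Pi(K).\tag{1}$$
This is clear for $N=0$. For $N\ge1$, let $K_b$ be the section of $K$ with last coordinate $b$. For every $W\subseteq[N-1]$,
$$(1-\beta)\mathbf 1_{W\in\mathcal W(K)}+\beta\,\mathbf 1_{W\cup\{N\}\in\mathcal W(K)}\ \ge\ \sum_bP(\xi_N=b)\,\mathbf 1_{W\in\mathcal W(K_b)}.$$
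Indeed, if the right side is positive, then $W\in\mathcal W(K)$. If $W\in\mathcal W(K_b)$ for all heavy $b$, the left side is $1$. Otherwise the right side is at most $1-\beta$. Averaging over $W$ proves (1) by induction.

Take $K$ to be the support of the joint law $p$. Jensen's inequality gives $-R=E\ln(\Pi(\xi)/p(\xi))\le\ln\Pi(K)$. Hence the full sets have $P_\beta$-measure at least $e^{-R}$.

The second step is a concentration estimate, proved by induction in the manner of [17]. Let $\mathcal W$ be a nonempty family closed under taking subsets, and put $m=P_\beta(\mathcal W)$. Let $F$ be the expected number of deletions needed to bring $I$ into $\mathcal W$. It suffices to show that $F\le-\ln m$, which is clear for $N=0$.

For $N\ge1$, consider the families of subsets of $[N-1]$
$$\mathcal W_0=\{W:W\in\mathcal W\},\qquad \mathcal W_1=\{W:W\cup\{N\}\in\mathcal W\}\subseteq\mathcal W_0.$$
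Let $m_0,m_1,F_0,F_1$ be the corresponding quantities, with $F_1=\infty$ if $\mathcal W_1$ is empty. Put $u=m_1/m_0\in[0,1]$, so that $m=m_0(1-\beta(1-u))$. Using the induction hypothesis and $\min(1,-\ln u)\le2(1-u)$, we get
$$F\le\Big(1-\frac\beta2\Big)F_0+\frac\beta2\min(1+F_0,F_1)\le-\ln m_0+\beta(1-u)\le-\ln m.\qquad\blacksquare$$

Next we recall the pinning lemma [13–15], with its proof.

**Lemma 2.** *Let $\xi_1,\dots,\xi_n$ take at most $r$ values each. Let $s_1,s_2,\dots$ and $t_1,\dots,t_N$ be independent uniform indices in $[n]$, independent of $\xi$. Let $\mathcal F_m$ be generated by all the $s_i$ and by $\xi_{s_1},\dots,\xi_{s_m}$. Let $R_m$ be the total correlation of $\xi_{t_1},\dots,\xi_{t_N}$ under their conditional law given $\mathcal F_m$ and the $t_i$.*

*For every integer $M\ge0$ there is an $m\in\{0,\dots,M\}$ with*
$$ER_m\le\frac{N^2\ln r}{2(M+1)}.$$

*Proof.* Put $\phi(m)=H(\xi_{s_{m+1}}\mid\mathcal F_m)\in[0,\ln r]$. The chain rule gives
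$$ER_m=\sum_{i=0}^{N-1}\big(\phi(m)-\phi(m+i)\big).$$
When summed over $m=0,\dots,M$, the $i$-th term telescopes to at most $i\ln r$. Therefore $\sum_{m\le M}ER_m\le\frac12N^2\ln r$. $\blacksquare$

## Restrictions that almost conserve the volume

Fix the sample and $\varepsilon$, and put
$$w=V^{1/n}-\varepsilon,\qquad L=1+\varepsilon.$$
Choose $y$ uniformly in $Y$. Let $z$ be the first member of a fixed dense sequence in $Z$ with $\max_t|y_t-z_t|<\varepsilon/2$. Take uniform indices $s_1,s_2,\dots$ in $[n]$ and a uniform variable $U$ in $(0,1)$, independent of each other and of $y$.

Fix a binary expansion $0.b_1b_2\dots$ for each number in $[0,1]$. The numbers with given first $k$ digits form a *cell of rank $k$*. Its diameter is at most $2^{-k}$.

For $j\ge1$, let $\mathcal G_j$ be generated by all the $s_i$ and by
$$\text{the $k$-th digit of }z_{s_i},\qquad k\ge1,\quad 1\le i\le n2^{-j-k}.$$
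These σ-algebras decrease as $j$ grows, and $\mathcal G_j$ reveals at most $n2^{-j}$ digits.

Given $\mathcal G_j$, the vector $y$ is uniform on a part of $Y$. Write the volume of this part as $Ve^{-n\lambda_j}$. Then $nE\lambda_j$ is the entropy of the revealed digits given the $s_i$, so
$$\lambda_j\ge0,\qquad E\lambda_j\le2^{-j}.\tag{2}$$

Let $q_{j,t}$ be the quantile function of the conditional law of $z_t$ given $\mathcal G_j$. Define
$$a_{j,t}=q_{j,t}(2^{-j-1}U),\qquad b_{j,t}=q_{j,t}(1-2^{-j-1}U),$$
$$S^j_t=\{a_{i,t},\,b_{i,t}:1\le i\le j\}.$$
The random systems $S^j$ increase with $j$. Let $w_j$ be the thickness of $S^j$.

**Lemma 3.** *Almost surely, $w_j\ge w-L(\lambda_j+2j2^{-j})$ for all $j$.*

*Proof.* Put $\tau=2^{-j}$, and condition on $\mathcal G_j$ and $U$. The coordinate $y_t$ lies in an interval of length $L$. It falls outside
$$J_t=[a_{j,t}-\varepsilon/2,\ b_{j,t}+\varepsilon/2]$$
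with probability at most $\tau$.

Let $g$ equal $1$ on $J_t$ and $\tau$ on the rest of $[-\varepsilon/2,1+\varepsilon/2]$. Comparison with the density $g/\int g$ bounds the differential entropy of $y_t$:
$$h(y_t)\le\ln\int g-E\ln g(y_t)\le\ln(b_{j,t}-a_{j,t}+\varepsilon+\tau L)+\tau\ln(1/\tau).$$
Also $n\ln(w+\varepsilon)-n\lambda_j=h(y)\le\sum_th(y_t)$. By concavity of the logarithm,
$$(w+\varepsilon)\,e^{-\lambda_j-\tau\ln(1/\tau)}\le w_j+\varepsilon+\tau L.$$
It remains to use $e^{-u}\ge1-u$, $w+\varepsilon\le L$ and $1+j\ln2\le2j$. $\blacksquare$

**Lemma 4.** *For all $j,k,l\ge1$,*
$$E\,D_{l,n}(S^j,2^{1-k})\le13\,k\,2^{j+k}(l/n)^{1/3}.$$

*Proof.* Put $\beta=(l/n)^{1/3}$. We may assume $\beta\le2^{-k}$, since otherwise the bound exceeds $1$. Let $\xi_t$ be the cell of rank $k$ containing $z_t$. Take the number $m$ given by Lemma 2 for
$$r=2^k,\qquad M=\lfloor n2^{-j-k}\rfloor,\qquad N=\lceil4l/\beta\rceil\le5l/\beta.$$
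Then $\mathcal F_m\subseteq\mathcal G_j$. Define heavy cells and full sequences of indices as in Lemma 1, using the conditional law given $\mathcal F_m$.

Draw $N$ uniform indices and retain each with probability $\beta/2$. The retained indices are i.i.d., and their number has mean at least $2l$. Apply Assertion 1(b) and Lemma 1 conditionally on $\mathcal F_m$. The expected number of deletions needed to make $l$ uniform indices full is then at most
$$ER_m\le\frac{25\,l^2k\ln2}{2\beta^2}\cdot\frac{2^{j+k}}n\le9k\,2^{j+k}\beta\,l.\tag{3}$$

Let $\Gamma_t$ be the union of the cells that are not heavy for $\xi_t$. Then $P(z_t\in\Gamma_t)\le2^k\beta$. For $i\le j$ the set $\Gamma_t$ is $\mathcal G_i$-measurable. The points $a_{i,t}$ and $b_{i,t}$ are quantiles of orders uniformly distributed on two disjoint intervals of length $2^{-i-1}$. Consequently
$$P(a_{i,t}\in\Gamma_t\mid\mathcal G_i)+P(b_{i,t}\in\Gamma_t\mid\mathcal G_i)\le2^{i+1}P(z_t\in\Gamma_t\mid\mathcal G_i).$$
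Taking expectations and summing over $i\le j$ gives
$$P(S^j_t\cap\Gamma_t\ne\emptyset)\le4\cdot2^{j+k}\beta.\tag{4}$$

Make a sequence of $l$ indices full, and then delete the terms with $S_t^j\cap\Gamma_t\ne\emptyset$. Any choice of levels at the remaining terms lies in heavy cells, so some vector of $Z$ has its corresponding coordinates in the same cells. The remaining sequence is therefore $2^{1-k}$-shattered. The lemma follows from (3) and (4). $\blacksquare$

## Existence of a corridor for an arbitrary sample

**Theorem 1.** *There is an absolute constant $A$ with the following property. Take any class with values in $[0,1]$, any points $x_1,\dots,x_n$ and any $\varepsilon>0$. Write $n^{-1}\ln V(x^n,\varepsilon)=\ln\varepsilon+\eta$. Then there is a corridor $\psi$ such that*

1. *its thickness is at least $\varepsilon(e^\eta-1)$;*
2. *for all $1\le l\le n$ and $0<\delta\le1$,*
$$D_{l,n}(\psi,\delta)\le A(1+\varepsilon)\,\delta^{-2}(l/n)^{1/7}.$$

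*Proof.* Note that $w=\varepsilon(e^\eta-1)$.

We first fix one outcome of the random construction. Put $l_m=\lfloor n2^{1-m}\rfloor$ for those $m\ge1$ for which this number is positive. By (2) and Lemma 4, the nonnegative variable
$$\Sigma=\sum_j\frac{2^j\lambda_j}{j^2}+\sum_{j,k,m}\frac{D_{l_m,n}(S^j,2^{1-k})}{j^2k^3m^2\,2^{j+k-m/3}}$$
has expectation at most an absolute constant $A_0$. Choose an outcome for which $\Sigma\le A_0$ and Lemma 3 holds. Then, for all $j,k,m$,
$$w-w_j\le e_j:=L(A_0+2)j^22^{-j},\tag{5}$$
$$D_{l_m,n}(S^j,2^{1-k})\le A_0\,j^2k^3m^2\,2^{j+k-m/3}.\tag{6}$$

The intervals $\Delta^j_t=[\min S^j_t,\max S^j_t]$ increase with $j$. We define the intervals $[\psi_0(t),\psi_1(t)]$ in one of three ways.

- If $w_1\ge w$, take $\Delta^1_t$.
- If $w_j<w$ for all $j$, take the limits of the endpoints of $\Delta^j_t$. By (5), the thickness is exactly $w$.
- Otherwise let $j^*\ge2$ be the first index with $w_{j^*}\ge w$. Replace $\Delta_t^{j^*-1}$ by $\Delta^{j^*}_t$ for $t=1,2,\dots$ in turn, and stop as soon as the thickness is at least $w$.

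Property 1 holds in each case. We claim that, for every $j$, both $\psi_0(t)$ and $\psi_1(t)$ are within $\delta/2$ of $S^j_t$ for all but at most $2ne_j/\delta+1$ indices $t$.

In the first case, and in the third case for $j\ge j^*$, both numbers belong to $S^j_t$. In the second case the chosen intervals contain the $\Delta^j_t$, and their total excess length is $n(w-w_j)\le ne_j$. The excess is therefore greater than $\delta/2$ for at most $2ne_j/\delta$ indices. In the third case with $j<j^*$, the same argument applies just before the last replacement, which affects one more index. This proves the claim.

Deleting the exceptional indices gives, for every $j$,
$$D_{l,n}(\psi,\delta)\le D_{l,n}(S^j,\delta/2)+\frac{2e_j}\delta+\frac1n.\tag{7}$$

Given $l$ and $\delta$, choose $m,k,j$ by
$$2^{-m}<l/n\le2^{1-m},\qquad \delta/4<2^{1-k}\le\delta/2,\qquad j=\lceil m/6\rceil.$$
Then $l\le l_m$. By Assertion 1(a) and (5)–(7),
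$$D_{l,n}(\psi,\delta)\le2A_0\,k^32^k\,m^42^{-m/6}+\frac{2L(A_0+2)}\delta\,m^22^{-m/6}+\frac ln.$$
Here $k^32^k\le4\cdot4^k\le256\,\delta^{-2}$. Also $m^42^{-m/6}$ is at most an absolute constant times $2^{-m/7}<(l/n)^{1/7}$. Property 2 follows. $\blacksquare$

**Note 1.** The probability that any deletion is needed is at most $lD_{l,n}$. So for fixed $\varepsilon$ and $\delta$, a subsample of length $o(n^{1/8})$ is entirely $\delta$-shattered with probability tending to one, uniformly over classes and samples.

**Note 2.** The thickness cannot be increased. Take distinct points and all functions with values in $[0,w]$, where $w\le1$. Then $V=(w+\varepsilon)^n$. Every index with $\psi_1(t)\ge w+\delta$ has to be deleted. Hence any corridor has thickness at most $w+\delta+D_{l,n}(\psi,\delta)$.

**Note 3.** Subsampling and deletions are needed for any fixed positive thickness. Take $n/2$ distinct points, each listed twice, and all functions with values in $[0,1]$. Then $V=(\varepsilon^2+2\varepsilon)^{n/2}$, so $\eta$ is positive and does not depend on $n$.

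A corridor of thickness at least $c>0$ has gap $\psi_1(t)-\psi_0(t)\ge c/2$ at $cn/2$ or more indices. For $\delta=c/8$, such an index cannot occur together with its twin in a $\delta$-shattered sequence. This gives at least $cn/4$ disjoint forbidden pairs. If $l/n\to p>0$, then
$$\liminf D_{l,n}(\psi,c/8)\ge\frac{c(1-e^{-p})^2}{4p}>0.$$
Thus $l/n\to0$ is exactly the range in which the relative defect can be guaranteed to vanish. Letting $p\to0$ shows that the best exponent in Theorem 1 lies between $1/7$ and $1$.

## Existence of a stationary corridor

From now on we assume the following regularity condition.

**(M)** The space $X$ is standard Borel. For every $l$ and all open intervals $J_1,\dots,J_l$, the set
$$\{x^l:\ \exists\alpha\ \forall i\ \ Q(x_i,\alpha)\in J_i\}$$
is universally measurable.

On a standard Borel space, this holds for countable classes of Borel functions. It also holds when $\Lambda$ is standard Borel and $Q$ is jointly Borel. Using intervals with rational endpoints, one sees that (M) makes $V$ and $D_{l,n}$ measurable, the latter jointly in the sample and the corridor.

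Let $\mathbf x=(x_t)_{t\in\mathbb Z}$ be stationary. Since $Y$ lies in the product of its projections on complementary sets of coordinates, $E\ln V$ is subadditive. Therefore
$$C(\varepsilon)=\lim_n n^{-1}E\ln V(x^n,\varepsilon)=\inf_nn^{-1}E\ln V(x^n,\varepsilon).$$

A *stationary corridor* is a random sequence $0\le\psi_0(t)\le\psi_1(t)\le1$, possibly defined on a larger probability space, such that $(x_t,\psi_0(t),\psi_1(t))$ is stationary. Its thickness is $E(\psi_1(0)-\psi_0(0))$. We compute $D_{l,n}$ on the times $1,\dots,n$.

**Theorem 2.** *Assume (M), and let $\mathbf x$ be any stationary sequence.*

*(a) If $C(\varepsilon)=\ln\varepsilon+\eta$, there is a stationary corridor of thickness at least $\varepsilon(e^\eta-1)$ such that*
$$E\,D_{l,n}(\psi,\delta)\le A'(1+\varepsilon)\,\delta^{-2}(l/n)^{1/7}\qquad(1\le l\le n,\ 0<\delta\le1),$$
*where $A'$ is an absolute constant.*

*(b) Conversely, suppose that a stationary corridor of positive thickness satisfies $ED_{l,n}(\psi,\delta)\to0$ as $l/n\to0$, for every $\delta>0$. Then $C(\varepsilon)>\ln\varepsilon$ for every $\varepsilon>0$.*

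*Proof.* (a) We first choose the corridors of Theorem 1 measurably. For a sample of length $N$, let $Z'$ consist of the points of $\{0,1/N,\dots,1\}^N$ at sup-distance less than $1/N$ from $Z$. By (M), $Z'$ is a measurable function of the sample, and it has finitely many possible values. The cubes of edge $\varepsilon+1/N$ centred in $Z'$ cover $Y$.

Apply Theorem 1 to each value of $Z'$, with this edge. We obtain a corridor $\psi^N$ whose expected thickness is at least
$$EV^{1/N}-\varepsilon-1/N\ge e^{C(\varepsilon)}-\varepsilon-1/N.$$
For $N\ge2/\delta$ and $l'\le N$ it satisfies, with respect to the original class,
$$D_{l',N}(\psi^N,\delta)\le8AL\,\delta^{-2}(l'/N)^{1/7}.$$

Next we pass to shorter windows. Fix $l,n$ with $3l\le n$; the other cases are covered by enlarging $A'$. For $N\ge n$ put $l'=\lceil2lN/n\rceil\le3lN/n$. For $0\le\tau\le N-n$, let $D(\tau)$ be the value of $D_{l,n}(\psi^N,\delta)$ computed in the window $\tau+1,\dots,\tau+n$.

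Among $l'$ uniform indices in $[N]$, those falling in a given window are uniform in it, and their mean number is at least $2l$. Windows with the same residue of $\tau$ modulo $n$ are disjoint. By Assertion 1(b,c), the sum of $lD(\tau)$ over one residue class is at most $l'D_{l',N}(\psi^N,\delta)$. Adding the $n$ classes gives
$$\frac1N\sum_{\tau=0}^{N-n}D(\tau)\le3D_{l',N}(\psi^N,\delta)\le24AL\,\delta^{-2}(3l/n)^{1/7}.\tag{8}$$

Extend $\psi^N$ by zero outside $[N]$. Let $\mu_N$ be the law of $(\mathbf x,\psi^N)$ shifted by an independent uniform $\tau\in\{0,\dots,N-1\}$. Give $X$ a compact metric topology with the same Borel sets. A subsequence of the $\mu_N$ converges weakly to a shift-invariant law $\mu$, and the thickness under $\mu$ is at least $e^{C(\varepsilon)}-\varepsilon$.

All these laws have the same $\mathbf x$-marginal. Approximation in $L^1$ of that marginal shows that, along the subsequence,
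$$\int f(\mathbf x)g(\psi)\,d\mu_N\to\int f(\mathbf x)g(\psi)\,d\mu\tag{9}$$
for bounded measurable $f$ and continuous $g$.

Take a finite continuous partition of unity $(g_c)$ on the compact set of corridors over $[n]$, with $g_c$ supported within sup-distance $\delta$ of a corridor $c$. Then
$$D_{l,n}(\psi,3\delta)\le\sum_cg_c(\psi)\,D_{l,n}(c,2\delta)\le D_{l,n}(\psi,\delta).$$
Relation (9) applies to the middle expression. The shifts omitted from (8) contribute at most $n/N$. Hence $\int D_{l,n}(\psi,3\delta)\,d\mu$ is at most the right side of (8). Replacing $\delta$ by $\delta/3$ proves (a).

(b) Fix $\varepsilon$. Choose $0<c\le\varepsilon/2$ with $P\{\psi_1(0)-\psi_0(0)\ge c\}\ge c$, and put $\delta=c/4$. Choose $p>0$ so that $ED_{l,n}(\psi,\delta)\le c/2$ for $l=\lfloor pn\rfloor$ and large $n$.

From $l$ uniform indices take a longest $\delta$-shattered subsequence, and keep its terms with gap at least $c$. These indices are distinct, because $c>2\delta$. They form a set $W$ with $E|W|\ge cl/2$.

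The projection of $Y$ on $W$ contains the product of the $(\varepsilon/2-\delta)$-neighbourhoods of the pairs $\{\psi_0(t),\psi_1(t)\}$. Each factor has length at least $\varepsilon+c/2$. Every nonempty fibre of $Y$ over this projection contains a cube of edge $\varepsilon$. Hence $V\ge\varepsilon^n(1+c/(2\varepsilon))^{|W|}$, and
$$C(\varepsilon)\ge\ln\varepsilon+\frac{cp}2\ln\Big(1+\frac c{2\varepsilon}\Big).\qquad\blacksquare$$

Let $\pi_n(l,\delta)$ be the proportion of sequences in $[n]^l$ that are not $\delta$-shattered.

**Corollary.** *For the corridor of Theorem 2(a), almost surely $\pi_n(l,\delta)\to0$ for all $l$ and $\delta>0$.*

*Proof.* Since $\pi_n\le lD_{l,n}$, the series $\sum_iE\pi_{2^i}$ converges. For $2^{i-1}<n\le2^i$ we have $\pi_n\le2^l\pi_{2^i}$. It is enough to consider rational $\delta$. $\blacksquare$

**Note 4.** The additional randomness cannot always be removed. Let $X=\mathbb R/\mathbb Z$ and $x_t=x_0+t\theta$, with $x_0$ uniform and $\theta$ irrational. Take the indicators of all finite sets contained in one coset of $2\theta\mathbb Z$. Condition (M) holds.

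On the sample, these functions realize exactly the binary vectors whose ones occur at times of a single parity. For $\varepsilon\le1$,
$$V=\varepsilon^n\big(2^{\lceil n/2\rceil}+2^{\lfloor n/2\rfloor}-1\big),$$
so $\eta=\frac12\ln2$.

A stationary corridor determined by the trajectory has $\psi_1(t)=\Psi(x_t)$. Suppose that $\{\Psi\ge\delta\}$ has measure $c>0$. Two visits to this set at times of opposite parity are not $\delta$-shattered. Ergodicity of the rotation by $2\theta$ then gives $\liminf\pi_n(2,\delta)\ge c^2/2$. So a corridor determined by the trajectory can satisfy the Corollary only if its thickness is zero.

## Existence of a corridor over the sample space

Now let $\mathbf x$ be ergodic, with one-dimensional law $P$, and let $C(\varepsilon)=\ln\varepsilon+\eta$. We determine how far the additional randomness can be reduced when $l$ is fixed.

Decompose the law from Theorem 2(a) into ergodic components. Almost every component has the same $\mathbf x$-marginal and satisfies the Corollary. Fix such a component $\mu$ with thickness at least $\varepsilon(e^\eta-1)$. Let $T$ be the shift. Write $x_{\mathbf t}=(x_{t_1},\dots,x_{t_l})$, and let $\operatorname{Av}_n$ be the average over $\mathbf t\in[n]^l$.

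**Lemma 5.** *Let $\mathcal A$ be a sub-σ-algebra, and write $\bar f=E(f\mid\mathcal A)$. Suppose that*
$$\operatorname{Av}_nE\Big[\mathbf 1_B(x_{\mathbf t})\Big(\prod_if_i\circ T^{t_i}-\prod_i\bar f_i\circ T^{t_i}\Big)\Big]\to0\tag{10}$$
*for every $l$, every universally measurable $B\subseteq X^l$ and all measurable $f_i$ with values in $[0,1]$.*

*Then there are $\mathcal A$-measurable $\varphi_0\le\psi_0(0)$ and $\varphi_1\ge\psi_1(0)$ such that the corridor $(\varphi_0\circ T^t,\varphi_1\circ T^t)$ satisfies $E\pi_n(l,\delta)\to0$ for all $l$ and $\delta>0$.*

*Proof.* Let $\varphi_0$ be the least point of the support of the conditional law of $\psi_0(0)$ given $\mathcal A$. Let $\varphi_1$ be the greatest point of the corresponding support for $\psi_1(0)$. The two inequalities hold almost surely.

Cover $[0,1]$ by finitely many open intervals of length $\delta/2$. Fix intervals $J_1,\dots,J_l$ of this cover and a binary sequence $\omega$. Let $f_i$ be the indicator of $\{\psi_{\omega_i}(0)\in J_i\}$. Let $B$ be the set of $x^l$ for which no $\alpha$ puts every $Q(x_i,\alpha)$ in the open $\delta/2$-neighbourhood of $J_i$.

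If $\mathbf 1_B(x_{\mathbf t})\prod_i f_i\circ T^{t_i}=1$, then $\mathbf t$ is not $\delta/2$-shattered for $\psi$. By the Corollary and (10),
$$\operatorname{Av}_nE\Big[\mathbf 1_B(x_{\mathbf t})\prod_i\bar f_i\circ T^{t_i}\Big]\to0.$$
An open interval that meets the support has positive mass. Thus $\varphi_{\omega_i}\in J_i$ implies $\bar f_i>0$ almost surely. For every $c>0$ it follows that
$$P\{x_{\mathbf t}\in B,\ \varphi_{\omega_i}\circ T^{t_i}\in J_i\ \forall i\}\le c^{-l}E\Big[\mathbf 1_B(x_{\mathbf t})\prod_i\bar f_i\circ T^{t_i}\Big]+\sum_iP\{0<\bar f_i<c\}.$$
Letting $n\to\infty$ and then $c\to0$, we see that the average of the left side tends to zero.

If $\mathbf t$ is not $\delta$-shattered for the new corridor, the event on the left occurs for one of the finitely many choices of $\omega$ and $J_1,\dots,J_l$. $\blacksquare$

The first application shows that a compact group always supplies enough randomness. In Note 4, the group of order two suffices.

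**Theorem 3.** *Assume (M), and let $\mathbf x$ be stationary and ergodic with $C(\varepsilon)=\ln\varepsilon+\eta$. There are a compact metrizable group $G$, a measurable map $\rho:X^{\mathbb Z}\to G$, and measurable functions $\Phi_0\le\Phi_1$ on $X^{\mathbb Z}\times G$ with the following property.*

*Let $g_0$ have the Haar distribution and be independent of $\mathbf x$, and let $g_{t+1}=\rho(T^t\mathbf x)g_t$. Then the corridor $\Phi_j(T^t\mathbf x,g_t)$, $j=0,1$, has thickness at least $\varepsilon(e^\eta-1)$, and $E\pi_n(l,\delta)\to0$ for every fixed $l$ and $\delta>0$.*

*Proof.* Let $\mathcal X=\sigma(\mathbf x)$. Let $\mu_2$ be the law of two copies of $\mu$ that are conditionally independent given a common $\mathbf x$. We use the Furstenberg–Zimmer theorem on the maximal isometric extension [18, Chapter 9]. It gives an invariant σ-algebra $\mathcal A\supseteq\mathcal X$ with two properties.

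- The factor $\mathcal A$ is a skew product $(\mathbf x,gH)\mapsto(T\mathbf x,\rho(\mathbf x)gH)$, with Haar measure on a homogeneous space $G/H$ of a compact metrizable group.
- Every $T\times T$-invariant function in $L^2(\mu_2)$ is $\mathcal A\otimes\mathcal A$-measurable.

Functions on $G/H$ lift to $G$, so it is enough to verify (10).

By telescoping, the difference in (10) is a sum of $l$ products $\prod_i F_i\circ T^{t_i}$. In each product $|F_i|\le1$, and $E(F_j\mid\mathcal A)=0$ for one $j$. By the Cauchy–Schwarz inequality, the square of the contribution of such a product is at most
$$\operatorname{Av}_n\Big\|E\Big(\prod_iF_i\circ T^{t_i}\,\Big|\,\mathcal X\Big)\Big\|_2^2=\int\prod_i\Big(\frac1n\sum_{t=1}^nF_i(T^tu)F_i(T^tu')\Big)\,d\mu_2(u,u').$$
The function $F_j\otimes F_j$ is orthogonal to all $\mathcal A\otimes\mathcal A$-measurable functions. By the mean ergodic theorem, the $j$-th factor tends to zero in $L^2(\mu_2)$. The other factors are bounded by $1$. $\blacksquare$

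The second application returns to corridors bounded by functions of $x$.

**Theorem 4.** *Assume (M), and let $\mathbf x$ be stationary and ergodic with one-dimensional law $P$ and $C(\varepsilon)=\ln\varepsilon+\eta$. Suppose that*
$$\operatorname{Av}_nE\,\mathbf 1_B(x_{\mathbf t})\to P^l(B)\quad\text{for all $l$ and all Borel }B\subseteq X^l.\tag{11}$$
*Then there are measurable functions $\psi_0\le\psi_1$ on $X$ such that*

1. *$\int(\psi_1-\psi_0)\,dP\ge\varepsilon(e^\eta-1)$;*
2. *for every $l$, for $P^l$-almost every $x^l$, for every $\delta>0$ and every binary sequence $\omega$, some $\alpha$ satisfies $|Q(x_i,\alpha)-\psi_{\omega_i}(x_i)|<\delta$ for all $i\le l$.*

*If the law of $(x_1,\dots,x_l)$ is absolutely continuous with respect to $P^l$ for each $l$, then property 2 also holds along almost every trajectory of $\mathbf x$.*

*Proof.* Condition (11) extends to universally measurable sets, by enclosing such a set between two Borel sets of equal $P^l$-measure. We verify (10) for $\mathcal A=\sigma(x_0)$.

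For a rectangle $B=B_1\times\dots\times B_l$, the average over $\mathbf t$ factors. By the ergodic theorem, both terms in (10) tend to
$$\prod_iE[\mathbf 1_{B_i}(x_0)f_i]=\prod_iE[\mathbf 1_{B_i}(x_0)\bar f_i].$$
A general $B$ can be approximated in $P^l$-measure by a finite disjoint union $B'$ of rectangles. By (11), the resulting error in (10) is in the limit at most $P^l(B\triangle B')$. This proves (10).

Lemma 5 now gives boundaries that are functions of $x_0$, and they satisfy property 1. Let $B$ be the set of $x^l$ at which property 2 fails for a given $\delta$. By (11) and Lemma 5,
$$P^l(B)=\lim_nE\pi_n(l,\delta)=0.$$
Take the union over rational $\delta$. The last assertion is immediate. $\blacksquare$

**Corollary.** *Assume (M) and $C(\varepsilon)=\ln\varepsilon+\eta$. Properties 1 and 2 of Theorem 4 hold, the latter along almost every trajectory, when $\mathbf x$ is i.i.d. They also hold when $\mathbf x$ is a real stationary ergodic Gaussian sequence with positive variance.*

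*Proof.* For an i.i.d. sequence, (11) holds because tuples with a repeated index have vanishing proportion. This case is Theorem 7 of [1].

The spectral measure of an ergodic Gaussian sequence has no atoms [19]. By Wiener's lemma, its correlations tend to zero outside a set of lags of density zero. Hence, for all but a vanishing proportion of $\mathbf t\in[n]^l$, the law of $x_{\mathbf t}$ is arbitrarily close to $P^l$ in total variation. This gives (11).

A nonzero trigonometric polynomial has finitely many zeros, so the covariance matrix of $(x_1,\dots,x_l)$ is nonsingular. This gives the absolute continuity. $\blacksquare$

## References

[1] The source paper, on wide and narrow corridors for classes whose asymptotic ε-entropy per symbol exceeds ln ε, Theorem 7. Its title and authors were omitted from the copy available to us.

[2] V. N. Vapnik and A. Ya. Chervonenkis, Necessary and sufficient conditions for the uniform convergence of means to their expectations, *Theory Probab. Appl.* 26 (1981).

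[3] V. N. Vapnik, *Statistical Learning Theory*, Wiley, 1998.

[4] M. Talagrand, The Glivenko–Cantelli problem, *Ann. Probab.* 15 (1987).

[5] M. G. Karpovsky and V. D. Milman, Coordinate density of sets of vectors, *Discrete Math.* 24 (1978).

[6] A. Pajor, *Sous-espaces $\ell_1^n$ des espaces de Banach*, Hermann, 1985.

[7] S. Mendelson and R. Vershynin, Entropy and the combinatorial dimension, *Invent. Math.* 152 (2003).

[8] M. Rudelson and R. Vershynin, Combinatorics of random processes and sections of convex bodies, *Ann. of Math.* 164 (2006).

[9] R. Vershynin, Integer cells in convex sets, arXiv:math/0403278.

[10] S. Aiyer, Y. Mansour, S. Moran, H. Shao and T. Waknine, Scale-sensitive shattering: learnability and evaluability at optimal scale, arXiv:2605.13684.

[11] N. Alon, S. Hanneke, S. Moran and T. Waknine, Uniform convergence at optimal rate and scale, arXiv:2610.24336.

[12] D. Kerr and H. Li, Combinatorial independence in measurable dynamics, arXiv:0705.3424.

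[13] A. Montanari, Estimating random variables from random sparse observations, *European Trans. Telecommunications* 19 (2008).

[14] P. Raghavendra and N. Tan, Approximating CSPs with global cardinality constraints using SDP hierarchies, *SODA*, 2012.

[15] V. Jain, F. Koehler and A. Risteski, Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: a unified perspective, *STOC*, 2019.

[16] T. Austin, Multi-variate correlation and mixtures of product measures, arXiv:1809.10272.

[17] M. Talagrand, Concentration of measure and isoperimetric inequalities in product spaces, *Publ. Math. IHÉS* 81 (1995).

[18] E. Glasner, *Ergodic Theory via Joinings*, American Mathematical Society, 2003.

[19] I. P. Cornfeld, S. V. Fomin and Ya. G. Sinai, *Ergodic Theory*, Springer, 1982.
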